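# Policy Gradient Algorithms Globally Optimize by Continuation Above a Critical Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The return of a Gaussian policy is a continuation of the return of its mean, and a large enough variance is believed to remove its local optima. This paper determines how large. We let the mean be chosen in each state from a convex set of diameter $D$, and write $T$ for the effective horizon. First, for problems whose smoothed optimal action-value function is concave, we compute an exact critical standard deviation $\sigma_c\sim D\sqrt{2\log T}$. Above it, every stationary point is globally optimal. Below it, this already fails with two states. Second, for arbitrary problems and $\sigma\ge D$, the worst-case normalized suboptimality of a local optimum is of order $\min\{1,D^2\sqrt T/\sigma^2\}$. Third, for nonlinear control-affine systems with time step $\Delta$, action noise of order $\sqrt{\log(1/\Delta)}$ makes every stationary point nearly optimal, although the noise vanishes in the continuous-time limit. Under smoothness and discounting assumptions, the stationary point is unique and its mean is an $O(\Delta\log(1/\Delta))$-optimal deterministic policy. Finally, history dependence cannot in general compensate for a small variance.

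## 1 Introduction

Continuous control problems are commonly solved by adding Gaussian noise to a deterministic policy and improving its mean by gradient ascent. The objective is not concave, and the outcome depends strongly on the amount of noise. Experiments suggest that noise helps partly by removing local optima (Ahmed et al., 2019).

Bolland et al. (2023) formalized this effect. They showed that the return of an affine Gaussian policy is a continuation of the return of its mean, obtained by perturbing the parameters anew at each time step. They argued that a sufficiently large variance should remove local optima, and that the variance should depend on the history. Bolland et al. (2024) then named the two properties that such an objective needs. It should be *pseudoconcave*, with no stationary point other than its maximum, and *coherent*, with a maximizer that is nearly optimal for the original return. These works do not determine how much variance is needed, nor when the two properties can hold together. Related analyses describe the smoothing (Wang et al., 2024), or prove convergence after assuming a favorable landscape (Hazan et al., 2016; Montenegro et al., 2024).

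Existing global optimality results do not settle these questions. One group concerns convex or unrestricted sets of action distributions (Scherrer & Geist, 2013; Agarwal et al., 2021; Zhu et al., 2026), and Gaussian distributions do not form such a set. A second group assumes a small compatible approximation error (Liu et al., 2020). Naskar et al. (2026) show that its usual assumptions, when imposed at all parameters, already put every policy within the guaranteed error. A third group treats linear or nearly linear systems (Fazel et al., 2018; Han et al., 2023), or systems smoothed by a nondegenerate diffusion (Zhou & Lu, 2023).

The closest work is that of Bhandari & Russo (2024). They exclude suboptimal stationary points when the class is closed under policy improvement and the one-step improvement problem of *every* policy has none. A condition on the *optimal* action-value function suffices in their finite-horizon result, where each time step has its own parameters. We show that, for stationary Gaussian policies, concavity of this one function suffices exactly when the variance exceeds a threshold.

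We make three contributions. First, we compute this critical variance (Theorem 2). Second, we give matching bounds on the quality of local optima with no structural assumption (Theorem 3), and exhibit a local optimum that no small history-dependent variance removes. Third, we prove global convergence of natural gradient ascent (Theorem 4) and apply the theory to nonlinear control (Theorems 5 and 6), where pseudoconcavity and coherence are obtained together.

The positive results come from one observation. The policy gradient evaluates exactly a non-Gaussian *tangent policy*, whose mean can be placed anywhere. Its density has a negative part, and a large variance makes this part negligible. The mechanism resembles the use of artificial viscosity to make numerical schemes monotone (Crandall & Lions, 1984).

Section 2 fixes the setting and Section 3 introduces tangent policies. Section 4 determines the variance that removes local optima. Section 5 treats algorithms and nonlinear control, and Section 6 concludes. The proofs are in the appendices.

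## 2 Theoretical Background

This section defines the decision process, the continuation, and its stationary points.

### 2.1 Markov Decision Processes

A Markov decision process (MDP) consists of a Borel state space $\mathcal S$, the action space $\mathcal A=\mathbb R^{d_\mathcal A}$, an initial distribution $p_0$, a transition kernel $p$, a measurable reward function $\rho$, and a discount factor $\gamma\in(0,1)$. We assume that $|\rho(s,a)|/(1+|a|^2)$ is bounded, which allows quadratic action costs. The effective horizon is $T=1/(1-\gamma)$. The return of a policy $\pi$ is $J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\rho(s_t,a_t)$.

Throughout, $\xi$ is a standard Gaussian vector, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $x_+=\max\{x,0\}$.

### 2.2 Direct Policy Optimization

**Problem statement.** Let $K\subset\mathcal A$ be compact and convex, with diameter $D>0$. Let $M$ be the set of measurable maps $\mu:\mathcal S\to K$. For $\sigma>0$, we maximize over $M$ the continuation
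$$f_\sigma(\mu)=J(\pi_\mu),\qquad \pi_\mu(a|s)=\mathcal N(a|\mu(s),\sigma^2I).$$
For finite $\mathcal S$, this is the Gaussian continuation of Bolland et al. (2023) for the affine policy with one parameter vector per state.

**Value functions.** For a bounded measurable function $W$ on $\mathcal S$, let
$$Q_W(s,a)=\rho(s,a)+\gamma\int W(s')\,p(ds'|s,a),\qquad q_W(s,u)=\mathbb E\,Q_W(s,u+\sigma\xi).$$
The function $q_W$ is smooth in $u$, with gradient
$$\nabla q_W(s,u)=\sigma^{-1}\mathbb E[\xi\,Q_W(s,u+\sigma\xi)].\tag{1}$$
The value $V^\mu$ of $\pi_\mu$ and the optimal value $V^*$ among these policies are the bounded solutions of
$$V^\mu(s)=q_{V^\mu}(s,\mu(s)),\qquad V^*(s)=\max_{u\in K}q_{V^*}(s,u).$$
We write $Q^\mu,q^\mu,Q^*,q^*$ for the corresponding functions. The maximum is attained by some $\mu^*\in M$, which maximizes $f_\sigma$.

**Stationary points.** Let $\nu^\mu=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t\in\cdot)$ under $\pi_\mu$. By the policy gradient theorem (Sutton et al., 1999), the derivative of $f_\sigma$ at $\mu$ in the direction $\mu'-\mu$ is
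$$T\int(\mu'(s)-\mu(s))^\top\nabla q^\mu(s,\mu(s))\,\nu^\mu(ds).\tag{2}$$

**Definition 1.** *A policy $\mu\in M$ is a stationary point if (2) is nonpositive for all $\mu'\in M$. It is a local maximum if it maximizes $f_\sigma$ on a neighborhood in $M$ for the uniform distance.*

Local maxima are stationary. By measurable selection, $\mu$ is stationary if and only if the residual
$$g^\mu(s)=\max_{u\in K}\,(u-\mu(s))^\top\nabla q^\mu(s,\mu(s))\ \ge0$$
vanishes $\nu^\mu$-almost everywhere. Gaussian densities are positive, so all measures $\nu^\mu$ have the same null sets.

## 3 Tangent Policies and Continuations

This section identifies the policy that the gradient evaluates and derives a global comparison from it.

### 3.1 Tangent Policies

**Definition 2.** *For $u,u'\in K$, the tangent policy from $u$ to $u'$ is the signed density*
$$\bar\pi_{u,u'}(a)=\mathcal N(a|u,\sigma^2I)\left(1+\frac{(u'-u)^\top(a-u)}{\sigma^2}\right).$$

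Its departure from a probability density is measured by
$$\tau(z)=\mathbb E\,(\xi_1/z-1)_+=\frac{\varphi(z)}{z}-\Phi(-z),$$
which decreases strictly from $\infty$ to $0$ on $(0,\infty)$. We write
$$\tau=\tau(\sigma/D),\qquad \kappa=1-\gamma(1+\tau).$$

**Property 3.1.** *The tangent policy has total mass one, mean $u'$, and central second moment $\sigma^2I-(u'-u)(u'-u)^\top$. Its negative part has mass at most $\tau$. For every bounded measurable $W$,*
$$\int Q_W(s,a)\,\bar\pi_{u,u'}(a)\,da=q_W(s,u)+(u'-u)^\top\nabla q_W(s,u).\tag{3}$$

Equation (3) has no remainder. A stationary point therefore cannot be improved in one step by any tangent policy, even one with a distant mean.

### 3.2 A Comparison Theorem

**Definition 3.** *Let $\varepsilon,\omega\ge0$. A bounded measurable function $W$ is an $(\varepsilon,\omega)$-certificate if $V^*\le W+\omega$ and, for all $s\in\mathcal S$ and $u\in K$, some $u'\in K$ satisfies*
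$$\int Q_W(s,a)\,\bar\pi_{u,u'}(a)\,da\ge W(s)-\varepsilon.$$

**Theorem 1.** *Let $\kappa>0$ and let $W$ be an $(\varepsilon,\omega)$-certificate. For every $\mu\in M$,*
$$\sup\,(W-V^\mu)\le\frac{\sup g^\mu+\varepsilon+\tau\omega}{\kappa}.$$
*The same holds with $\nu^\mu$-essential suprema. In particular, every stationary point satisfies $f_\sigma(\mu)\ge\int W\,dp_0-(\varepsilon+\tau\omega)/\kappa$.*

The hypothesis concerns a single function $W$, which we are free to choose. The value $V^\mu$ may be discontinuous, $q^\mu$ may have many local maxima, and $p_0$ may be a point mass.

## 4 The Variance That Removes Local Optima

We first give the exact threshold under concavity of $q^*$. We then drop this assumption, and finally consider history-dependent variances.

### 4.1 The Critical Variance

Let $z_\gamma$ be the unique solution of $\tau(z)=(1-\gamma)/\gamma$, and set $\sigma_c=Dz_\gamma$. Then $\kappa>0$ exactly when $\sigma>\sigma_c$.

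**Theorem 2.** *Fix $\gamma$ and $K$.*

1. *If $\sigma>\sigma_c$, then in every MDP where $q^*(s,\cdot)$ is concave on $K$ for all $s$, every stationary point of $f_\sigma$ is a global maximum. Moreover, $V^*-V^\mu\le\kappa^{-1}\sup g^\mu$ for all $\mu\in M$.*
2. *If $\sigma\le\sigma_c$, there is a two-state MDP where $q^*(s,\cdot)$ is affine and $f_\sigma$ has a suboptimal stationary point. This point is a local maximum if $\sigma<\sigma_c$.*

Since $\tau(z)\sim\varphi(z)/z^3$, we have $\sigma_c\sim D\sqrt{2\log T}$ as $\gamma\to1$. Numerically, $\sigma_c\approx1.72D$ for $\gamma=0.99$ and $\sigma_c\approx2.44D$ for $\gamma=0.999$.

This level is far below the one at which optimization becomes trivial. Over $T$ steps, the Kullback–Leibler divergence between two policies can reach $TD^2/(2\sigma^2)$. The mean can thus keep a large influence on the return until $\sigma$ is of order $D\sqrt T$.

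### 4.2 Arbitrary Markov Decision Processes

**Theorem 3.** *Let $k=D^2\sqrt T/\sigma^2$.*

1. *In every MDP with rewards in $[0,1]$, every stationary point satisfies*
$$\frac{f_\sigma(\mu^*)-f_\sigma(\mu)}{T}\le6k.$$
2. *If $\gamma\ge1/2$ and $\sigma\ge D$, some MDP with rewards in $[0,1]$ has a local maximum for which the left-hand side is at least $\min\{1,k\}/500$.*

For long horizons, all local optima of all MDPs become nearly optimal exactly when $\sigma/D$ grows faster than $T^{1/4}$. Summing the one-step linearization errors would give only $TD^2/\sigma^2$, which is small only in the trivial regime.

### 4.3 History-Dependent Variances

One may hope that a small variance suffices if it is adapted to the history $h=(s_0,a_0,\dots,s_t)$. This fails even when the variance is designed with full knowledge of the MDP.

**Property 4.1.** *Let $\bar\sigma<\sqrt{2/\pi}\,\gamma D/(2-\gamma)$. There is a two-state MDP with affine $q^*$, and a policy $\mu\in M$, with the following property. For every history-dependent covariance $0\prec\Sigma(h)\preceq\bar\sigma^2I$, the policy $\mu$ is a local maximum of the return of $\mathcal N(\mu(s),\Sigma(h))$, and is suboptimal by at least $D$. The neighborhood on which it is maximal does not depend on $\Sigma$.*

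For the class of Theorem 2, history dependence is therefore unnecessary above $\sigma_c$. In the worst case, for long horizons, it can lower the required standard deviation by at most a factor $O(\sqrt{\log T})$.

## 5 Global Optimization by Continuation

We now show that local search reaches the values guaranteed by Theorem 1. We then compare these values with those of the best deterministic policy in nonlinear control.

### 5.1 Natural Gradient Ascent and Affine Policies

The Fisher information of the mean in each state is $\sigma^{-2}I$. Projected natural gradient ascent (Kakade, 2001) therefore takes the form
$$\mu_{i+1}(s)=\mathrm{Proj}_K\big(\mu_i(s)+G_i(s)/L_q\big).\tag{4}$$
Here $G_i(s)$ is a measurable estimate of $\nabla q^{\mu_i}(s,\mu_i(s))$, with error at most $\varepsilon_G$ in every state. The constant $L_q>0$ bounds $\|\nabla^2q^\mu(s,u)\|$ over $\mu\in M$, $s\in\mathcal S$ and $u\in K$. Such a constant always exists, and $L_q=T/\sigma^2$ is valid for rewards in $[0,1]$.

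**Theorem 4.** *Let $\kappa>0$, let $W$ be an $(\varepsilon,\omega)$-certificate, and let $E_i=\sup\,(W-V^{\mu_i})_+$. For every initial policy and every $\delta\in(0,1]$,*
$$E_i\le(1-\kappa\delta)^iE_0+\frac1\kappa\left(\varepsilon+\tau\omega+\frac{L_qD^2\delta}{2}+\frac{TD\varepsilon_G}{\delta}\right).$$

For example, take rewards in $[0,1]$, concave $q^*$, $T\ge2$ and $\sigma\ge D\sqrt{2\log T}$, so that $\kappa\ge1/(2T)$. With exact gradients, accuracy $\epsilon\le1$ is reached in $O(T^3\epsilon^{-1}\log(T/\epsilon))$ iterations, whatever the dimensions.

The comparison also applies to affine policies whose features are the indicators of a finite or countable partition of $\mathcal S$.

**Property 5.1.** *Let $\mu$ be stationary among the policies of $M$ that are constant on each cell. Assume that $|Q^\mu(s,a)-Q^\mu(s',a)|\le\chi$ for all $a$ whenever $s$ and $s'$ share a cell. Then $g^\mu\le\chi D/\sigma$ almost everywhere.*

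Theorems 1 and 2 then hold with the additional error $\chi D/(\sigma\kappa)$. This error vanishes with the cell size when $\rho$, and $p$ in total variation, are uniformly continuous in the state, uniformly in the action.

### 5.2 Nonlinear Control

Consider a control-affine system with time step $\Delta$:
$$s_{t+1}=s_t+\Delta\big(b(s_t)+B(s_t)a_t\big)+w_t,\qquad \rho(s,a)=\Delta\Big(r(s)-\frac\lambda2|a|^2\Big),\qquad\gamma=e^{-\beta\Delta}.$$
The state lies in $\mathbb R^{d_\mathcal S}$, the functions $b,B,r$ are bounded and Lipschitz, $\lambda\ge0$ and $\beta>0$. The disturbances $w_t$ are independent and identically distributed, and may be zero. Let $L$ be a Lipschitz constant of $s\mapsto b(s)+B(s)u$ for all $u\in K$. We assume neither concavity of $r$ nor controllability, and $B$ may have any rank.

The noise lowers each expected reward by the constant $\Delta\lambda d_\mathcal A\sigma^2/2$, which affects no gradient. We add this constant back for Gaussian policies, so that $f_\sigma$ charges only the mean action. The benchmark is the best deterministic return $J^*=\max_{\mu\in M}J(\mu)$. The constants $C$ and $\Delta_0$ below do not depend on $\Delta$ or $\sigma$.

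**Theorem 5.** *Let $\alpha\in(0,1]$ satisfy $\alpha L<\beta$. If $\Delta\le\Delta_0$ and $D\sqrt{3\log(1/\Delta)}\le\sigma\le\Delta^{-1/2}$, then every stationary point satisfies*
$$f_\sigma(\mu)\ge J^*-C(\Delta\sigma^2)^{\alpha/2}.$$
*The same bound holds for the expected return obtained by replaying the means $\mu(s_t)\in K$ of a sampled history without action noise, with the same initial state and disturbances.*

At the smallest allowed $\sigma$, the error tends to zero with $\Delta$ for every system of this form. The induced diffusion coefficient $\Delta\sigma^2$ also tends to zero, whereas a fixed diffusion would require $\sigma$ of order $\Delta^{-1/2}$. With more regularity, the mean itself is a nearly optimal feedback.

**Theorem 6.** *Assume in addition that:*

- *$w_t=0$, $B$ is constant, and $b$ and $r$ are $C^2$ with bounded second derivatives;*
- *$\lambda>0$ and $\beta>2L$;*
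- *$K$ is the centered ball of radius $R>\|B\|\,\mathrm{Lip}(r)/(\lambda(\beta-L))$;*
- *$p_0$ has a bounded density and a finite second moment.*

*If $\Delta\le\Delta_0$ and $\sigma>\sigma_c$, then $q^*(s,\cdot)$ has a unique maximizer $\mu^*(s)$, and every stationary point of $f_\sigma$ equals $\mu^*$ almost everywhere. The deterministic policy $\mu^*$ satisfies*
$$J(\mu^*)\ge J^*-C\Delta\sigma^2.$$

For $\sigma=2\sigma_c$, the continuation is thus both pseudoconcave and $O(\Delta\log(1/\Delta))$-coherent. A lower bound on the variance is needed even for the simplest system.

**Property 5.2.** *Take $d_\mathcal S=d_\mathcal A=1$, $b=r=0$, $w_t=0$, $B=1$, $\lambda>0$, $K=[-R,R]$ and $\gamma\ge1/2$, so that $J^*=\max f_\sigma=0$. There is an absolute constant $c>0$ such that, for $0<\sigma\le cR$ and any $p_0$, some local maximum satisfies $f_\sigma(\mu)\le-\lambda R^2/(40\beta)$.*

## 6 Conclusion

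We have determined how much variance a Gaussian policy needs for its return to lose its local optima. The required standard deviation is exactly $\sigma_c\sim D\sqrt{2\log T}$ when $q^*$ is concave. For approximate optimality in general, it is of order $DT^{1/4}$. In nonlinear control, logarithmic noise removes all poor local optima at a cost that vanishes with the time step.

The results have limits. The mean must vary freely between states or between small cells, which excludes low-dimensional families such as proportional controllers. In Theorems 5 and 6 the noise exceeds the range of the mean and is not clipped. Theorem 4 needs accurate gradients in every state, so it does not bound the number of on-policy samples. Properties 4.1 and 5.2 match the positive results only up to a factor of order $\sqrt{\log T}$.

Other noise distributions deserve study. The proof of Theorem 1 uses only equation (3), positivity of the density, and the negative mass of the tangent policy. This mass is zero for scalar Laplace noise of scale at least $D$, at every horizon, which gives a further reason to consider tails heavier than Gaussian (Bedi et al., 2022).

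## Appendix A. Theoretical Results on Tangent Policies

The counterexamples share some notation. Fix $u_0,u_1\in K$ at distance $D$, and let
$$x(a)=(u_1-u_0)^\top(a-u_0)/D.$$
For $u\in K$, the inequality $|u-u_1|\le D$ gives $x(u)\ge|u-u_0|^2/(2D)$. Hence $0\le x\le D$ on $K$, and $x$ vanishes on $K$ only at $u_0$.

**Proof of Property 3.1.** Let $v=(u'-u)/\sigma$. The integral of a function $F$ against $\bar\pi_{u,u'}$ is $\mathbb E[F(u+\sigma\xi)(1+v^\top\xi)]$. Odd Gaussian moments vanish, so the integrals of $1$, $a-u$ and $(a-u)(a-u)^\top$ are $1$, $u'-u$ and $\sigma^2I$. This gives the stated moments. The negative mass is $\mathbb E(|v|\xi_1-1)_+$, which is at most $\tau$ since $|v|\le D/\sigma$. Equation (3) follows from (1). $\square$

**Proof of Theorem 1.** Let $E=\sup(W-V^\mu)_+$, so that $-\omega\le W-V^\mu\le E$. Then
$$-\gamma\omega\le Q_W-Q^\mu\le\gamma E.\tag{5}$$
Fix $s$, let $u=\mu(s)$, take $u'$ from Definition 3, and write $\bar\pi=\bar\pi_{u,u'}$. The definition and equation (3) give
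$$W(s)-\varepsilon\le\int Q_W\,\bar\pi,\qquad\int Q^\mu\,\bar\pi\le V^\mu(s)+g^\mu(s).$$
The positive and negative parts of $\bar\pi$ have masses at most $1+\tau$ and $\tau$. Subtracting and using (5),
$$W(s)-V^\mu(s)\le g^\mu(s)+\varepsilon+\tau\omega+(1-\kappa)E.\tag{6}$$
The right-hand side is nonnegative. Taking suprema therefore gives $\kappa E\le\sup g^\mu+\varepsilon+\tau\omega$.

For essential suprema, use the identity
$$\nu^\mu(N)=(1-\gamma)p_0(N)+\gamma\iint p(N|s,a)\,\pi_\mu(a|s)\,da\,\nu^\mu(ds).$$
If $\nu^\mu(N)=0$, then $p_0(N)=0$, and $p(N|s,a)=0$ for $\nu^\mu$-almost every $s$ and Lebesgue-almost every $a$. Thus (5) and (6) hold almost everywhere when $E$ is the essential supremum. The resulting bound can be integrated against $p_0$. $\square$

**Proof of Theorem 2.** For the first part, concavity gives
$$q^*(s,u)+(\mu^*(s)-u)^\top\nabla q^*(s,u)\ge q^*(s,\mu^*(s))=V^*(s).$$
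By (3), $V^*$ is a $(0,0)$-certificate, and Theorem 1 applies.

For the second part, let $z=\sigma/D$. The MDP starts in an active state and also has an absorbing state with zero reward. In the active state the reward is $x(a)-D$, and the process stays active if and only if $x(a)>-\sigma z$.

Expected rewards are nonpositive and vanish for the mean $u_1$. Hence $V^*=0$ and $q^*$ is affine. If the mean in the active state is $u$, and $\theta=x(u)\in[0,D]$, the return is
$$F(\theta)=\frac{\theta-D}{1-\gamma\Phi(z+\theta/\sigma)}.$$
We have $F(0)<0=F(D)$ and
$$F'(0)=\frac{1-\gamma\Phi(z)-\gamma\varphi(z)/z}{(1-\gamma\Phi(z))^2}=\frac{\kappa}{(1-\gamma\Phi(z))^2}.$$
The mean $u_0$ is therefore stationary if $\kappa\le0$, and a local maximum if $\kappa<0$. $\square$

**Proof of Theorem 3.** Let $\eta=D/\sigma$, so that $\eta^4=k^2(1-\gamma)$.

*Upper bound.* We combine tangent policies with a total-variance argument in the spirit of Azar et al. (2013). Multiply the rewards by $1-\gamma$, so that all values lie in $[0,1]$. We may assume $k\le1/2$, since the claim is otherwise trivial. The inequality $(y-1/2)_+\le(y_+)^4$ gives
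$$\tau\le\tau':=\mathbb E(\eta\xi_1-1/2)_+\le\tfrac32\eta^4\le\tfrac38(1-\gamma),\qquad\text{hence}\qquad\kappa\ge\tfrac58(1-\gamma).$$

Let $Z=V^*-V^\mu+k(V^*)^2$, and let $\bar Z$ be its $\nu^\mu$-essential supremum. Fix a state with $g^\mu(s)=0$, and set
$$\bar\pi=\bar\pi_{\mu(s),\mu^*(s)},\qquad v=\frac{\mu^*(s)-\mu(s)}{\sigma},\qquad X=Q^*(s,\mu(s)+\sigma\xi)-V^*(s),\qquad S=\mathbb EX^2.$$
The Bellman equation at $\mu^*(s)$ reads $\mathbb E[Xe^{v^\top\xi-|v|^2/2}]=0$. Therefore
$$\delta:=V^*(s)-\int Q^*\bar\pi=\mathbb E\big[X\big(e^{v^\top\xi-|v|^2/2}-1-v^\top\xi\big)\big].$$
The factor multiplying $X$ has second moment $e^{|v|^2}-1-|v|^2\le\eta^4$. Thus $|\delta|\le\eta^2\sqrt S$. Since $|X|\le1$, we also have
$$\int(Q^*)^2\bar\pi=V^*(s)^2-2V^*(s)\delta+\mathbb E[X^2(1+v^\top\xi)]\ge V^*(s)^2-2|\delta|+\frac S2-\tau'.$$
Stationarity gives $\int Q^\mu\bar\pi\le V^\mu(s)$. With $Y=Q^*-Q^\mu+k(Q^*)^2$, these relations yield
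$$Z(s)\le\int Y\bar\pi+2\eta^2\sqrt S-\frac{kS}2+k\tau'\le\int Y\bar\pi+2k(1-\gamma)+k\tau',$$
where the last step maximizes over $S$.

By Jensen's inequality, $Q^*(s,a)^2\le(1-\gamma)+\gamma\int(V^*)^2\,dp(\cdot|s,a)$. As in the proof of Theorem 1, it follows that $0\le Y\le\gamma\bar Z+k(1-\gamma)$ almost everywhere. Consequently,
$$\kappa\bar Z\le k(1-\gamma)\big(1+\tau+2+\tfrac38\big)\le\tfrac{15}4k(1-\gamma).$$
Hence $V^*-V^\mu\le\bar Z\le6k$ almost everywhere.

*Lower bound.* The states are the integers up to a level $n\ge1$, chosen below. The process starts at $0$. State $n$ is absorbing with reward one, and all other rewards are zero. Below $n$, the state decreases by one with probability
$$2^{-1/2}\exp\left(\frac{\eta^2}{36}-\frac{(x(a)-D/3)^2}{2\sigma^2}\right)\le1,$$
and increases by one otherwise. Under the mean $u$, the probability of decreasing is
$$\frac12\exp\left(\frac{\eta^2}{36}-\frac{(x(u)-D/3)^2}{4\sigma^2}\right).$$
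This equals $1/2$ at $u_0$ and is at least $1/2$ when $|u-u_0|\le2D/3$. At $u_1$ it equals $1/2-\epsilon$, where $\epsilon=(1-e^{-\eta^2/12})/2\ge\eta^2/26$.

A policy that increases the state with constant probability $P$ has value $T\zeta^{n-s}$, where $\zeta\in(0,1)$ solves $\zeta=\gamma(P+(1-P)\zeta^2)$. Let $\zeta_0$ and $\zeta_1$ correspond to $u_0$ and $u_1$. The value of $\mu\equiv u_0$ increases with $s$. Every $\mu'$ within distance $2D/3$ of $\mu$ thus satisfies $q^\mu(s,\mu'(s))\le V^\mu(s)$, and hence $V^{\mu'}\le V^\mu$. So $\mu$ is a local maximum.

Subtracting the equations of $\zeta_0$ and $\zeta_1$ gives
$$(\zeta_1-\zeta_0)\big(1-\gamma(\zeta_0+\zeta_1)/2\big)=\gamma\epsilon(1-\zeta_1^2).$$
Thus $\zeta_1>\zeta_0$. Since $1-\gamma\zeta_0=\sqrt{1-\gamma^2}$, we get $\zeta_1-\zeta_0\ge k'(1-\zeta_1)$, where $k'=\gamma\epsilon/\sqrt{1-\gamma^2}\ge k/74$. Equivalently, $\zeta_1-\zeta_0\ge(1-\zeta_0)k'/(1+k')$.

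Choose $n=\lfloor1/(1-\zeta_0)\rfloor$. Then $n(1-\zeta_0)\ge1/2$ and $\zeta_0^{n-1}\ge1/e$. The normalized gap is at least
$$\zeta_1^n-\zeta_0^n\ge n\zeta_0^{n-1}(\zeta_1-\zeta_0)\ge\frac{k'}{2e(1+k')}\ge\frac{\min\{1,k\}}{500}.\qquad\square$$

**Proof of Property 4.1.** Use the MDP from the proof of Theorem 2, but let the process stay active if and only if $x(a)>0$. Again $q^*$ is affine. The mean $u_1$ has return zero for every $\Sigma$.

Let $W$ equal $-m$ in the active state and $0$ in the absorbing state, where $m=2D/(2-\gamma)$. Consider a mean $u$, with $\theta=x(u)$. Let $\sigma_t\le\bar\sigma$ be the conditional standard deviation of $x(a_t)$. In the active state, the conditional expectation of $\rho(s_t,a_t)+\gamma W(s_{t+1})-W(s_t)$ is
$$A(\theta,\sigma_t)=\theta-\gamma m\big(\Phi(\theta/\sigma_t)-1/2\big).$$
By telescoping, the return equals
$$-m+\mathbb E\sum_t\gamma^t\,\mathbf 1\{s_t\text{ is active}\}\,A(\theta,\sigma_t).$$
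At $\theta=0$ this is $-m\le-D$, for every $\Sigma$. For $\theta>0$ we have $A(\theta,\sigma_t)\le A(\theta,\bar\sigma)$. The latter vanishes at zero, with derivative $1-\gamma m/(\sqrt{2\pi}\,\bar\sigma)<0$. It is therefore negative on an interval $(0,\theta_1)$ that does not depend on $\Sigma$. The policy $\mu\equiv u_0$ has the stated properties. $\square$

**Proof of Theorem 4.** We use a state-wise improvement argument, as Bhandari & Russo (2021) do for finite MDPs. Fix $s$, and write $u=\mu_i(s)$, $u^+=\mu_{i+1}(s)$ and $G=\nabla q^{\mu_i}(s,u)$.

The point $u^+$ maximizes $G_i(s)^\top(y-u)-L_q|y-u|^2/2$ over $y\in K$. For every $y\in K$, the Hessian bound thus gives
$$A(s):=q^{\mu_i}(s,u^+)-V^{\mu_i}(s)\ge G^\top(u^+-u)-\frac{L_q}2|u^+-u|^2\ge G^\top(y-u)-\frac{L_q}2|y-u|^2-D\varepsilon_G.$$
Taking $y=u$ shows that $A\ge-D\varepsilon_G$ in all states. Now take $y=u+\delta(u'-u)$, where $u'$ attains $g^{\mu_i}(s)$. The difference $V^{\mu_{i+1}}(s)-V^{\mu_i}(s)$ is the expected discounted sum of $A(s_t)$ under $\pi_{\mu_{i+1}}$, starting from $s$. Hence
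$$V^{\mu_{i+1}}(s)-V^{\mu_i}(s)\ge\delta g^{\mu_i}(s)-\frac{L_qD^2\delta^2}2-TD\varepsilon_G.$$
Bounding $g^{\mu_i}(s)$ from below by (6) and taking suprema,
$$E_{i+1}\le(1-\kappa\delta)E_i+\delta(\varepsilon+\tau\omega)+\frac{L_qD^2\delta^2}2+TD\varepsilon_G.$$
Summing the geometric series proves the theorem. $\square$

**Proof of Property 5.1.** Consider a cell of positive $\nu^\mu$-measure, on which $\mu=u$. Let $\bar G$ be the $\nu^\mu$-average of $\nabla q^\mu(\cdot,u)$ over the cell. By (2), stationarity gives $(u'-u)^\top\bar G\le0$ for all $u'\in K$. By (1), $|\nabla q^\mu(s,u)-\bar G|\le\chi/\sigma$ on the cell. Thus $g^\mu\le\chi D/\sigma$ there. $\square$

## Appendix B. Theoretical Results on Nonlinear Control

Write $F(s,a)=b(s)+B(s)a$ and $\ell(s,u)=r(s)-\lambda|u|^2/2$. Let $U$ be the optimal value without action noise:
$$U(s)=\max_{u\in K}\big[\Delta\ell(s,u)+\gamma\,\mathbb E\,U(s+\Delta F(s,u)+w_0)\big].\tag{7}$$
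Then $J^*=\int U\,dp_0$. Both $U$ and $V^*$ are bounded uniformly in $\sigma$ and in $\Delta\le\Delta_0$. The constant $C$ may change from line to line.

**Proof of Theorem 5.** Let $\epsilon=(\Delta\sigma^2)^{\alpha/2}\le1$ and $\vartheta=\Delta\sigma^2/\epsilon$. For small $\Delta_0$, we have
$$\sigma\ge D,\qquad\tau\le\Delta^{3/2}\le C\Delta\epsilon,\qquad\kappa\ge\beta\Delta/2.$$

*Step 1: the candidate certificate.* The function $r$ is bounded and Lipschitz, hence $\alpha$-Hölder. The operator in (7) maps a function with Hölder constant $c$ to one with constant at most $C\Delta+e^{-(\beta-\alpha L)\Delta}c$. Value iteration therefore gives $|U(s)-U(y)|\le C|s-y|^\alpha$.

Consider the sup-convolution (Lasry & Lions, 1986)
$$W(s)=\max_y\Big[U(y)-\frac{|s-y|^2}{2\vartheta}\Big].$$
It satisfies $U\le W\le\sup U$, so $V^*\le W+C$. Fix $s$ and a maximizer $y$. Comparison with the choice $y=s$ gives $|s-y|^2/\vartheta\le C|s-y|^\alpha$. Thus $|s-y|\le C(\Delta\sigma^2)^{1/2}$, and
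$$|s-y|\le C\epsilon,\qquad|s-y|^2/\vartheta\le C\epsilon.\tag{8}$$

*Step 2: verification.* Fix $u\in K$. Let $u'$ attain the maximum in (7) at $y$, and set $y'=y+\Delta F(y,u')$ and $\bar\pi=\bar\pi_{u,u'}$. By Property 3.1, $\int|a|^2\bar\pi\le|u'|^2+d_\mathcal A\sigma^2$. With the constant added back to the reward,
$$\int\rho(s,a)\,\bar\pi(a)\,da\ge\Delta\ell(s,u')\ge\Delta\ell(y,u')-C\Delta\epsilon.\tag{9}$$

Write $s+\Delta F(s,a)=y'+v+\Delta B(s)(a-u')$, where $v$ does not depend on $a$ and $|v|\le(1+L\Delta)|s-y|$. Define
$$\Psi(a)=\mathbb E\,W(s+\Delta F(s,a)+w_0),\qquad\psi(a)=\mathbb E\,U(y'+w_0)-\frac{|v+\Delta B(s)(a-u')|^2}{2\vartheta}.$$
The definition of $W$ and (8) give $0\le\Psi-\psi\le C+C\Delta^2|a-u'|^2/\vartheta$. The integral of $|a-u'|^2$ against the negative part of $\bar\pi$ is at most $\mathbb E[(\sigma|\xi|+D)^2|\xi|]\le C\sigma^2$. Therefore
$$\int(\Psi-\psi)\,\bar\pi\ge-C\tau-C\Delta^2\sigma^2/\vartheta\ge-C\Delta\epsilon.\tag{10}$$

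Since $\bar\pi$ has mean $u'$, the cross term in $\psi$ integrates to zero. Using (8),
$$\int\psi\,\bar\pi\ge\mathbb E\,U(y'+w_0)-\frac{|v|^2+C\Delta^2\sigma^2}{2\vartheta}\ge\mathbb E\,U(y'+w_0)-\frac{|s-y|^2}{2\vartheta}-C\Delta\epsilon.\tag{11}$$
Combining (9)–(11) with (7),
$$\int Q_W\,\bar\pi\ge U(y)-\frac{|s-y|^2}{2\vartheta}-C\Delta\epsilon=W(s)-C\Delta\epsilon.$$
So $W$ is a $(C\Delta\epsilon,C)$-certificate. Theorem 1 and $W\ge U$ give the first claim.

*Step 3: replay.* Let $y_t$ be the replayed trajectory. The action noise is conditionally centered, so
$$\mathbb E|s_{t+1}-y_{t+1}|^2\le(1+L\Delta)^2\,\mathbb E|s_t-y_t|^2+C\Delta^2\sigma^2.$$
Hence $\mathbb E|s_t-y_t|^2\le C\Delta^2\sigma^2\,t\,e^{2L\Delta t}$. The two expected action costs agree. The returns thus differ by at most
$$C\epsilon\sum_t\Delta(\Delta t)^{\alpha/2}e^{-(\beta-\alpha L)\Delta t}\le C\epsilon.\qquad\square$$

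**Proof of Theorem 6.** Choose $\Delta_0$ such that $L\Delta\le1/2$ and $z_\gamma\ge1$. Then $\sigma>D=2R$. A function $W$ is called $c$-semiconvex if $W+c|\cdot|^2/2$ is convex.

*Step 1: regularity.* For $\sigma\ge0$, the Bellman operator is $(\mathcal T_\sigma W)(s)=\Delta r(s)+G(s+\Delta b(s))$, where
$$G(y)=\max_{u\in K}\Big[-\frac{\Delta\lambda}2|u|^2+\gamma\,\mathbb E\,W\big(y+\Delta B(u+\sigma\xi)\big)\Big].$$
Suppose that $W$ is $l$-Lipschitz and $c$-semiconvex. Averages and maxima preserve both properties, so $G$ is $\gamma l$-Lipschitz and $\gamma c$-semiconvex. By Taylor's formula for $b$ and $r$, the corresponding constants of $\mathcal T_\sigma W$ are at most
$$\Delta\,\mathrm{Lip}(r)+e^{-(\beta-L)\Delta}l\qquad\text{and}\qquad C\Delta(1+l)+e^{-(\beta-2L)\Delta}c.$$
Value iteration from zero shows that $V^*$ and $U$ are $C$-semiconvex, and that $\gamma\,\mathrm{Lip}(V^*)\le\mathrm{Lip}(r)/(\beta-L)$.

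Semiconvexity and Jensen's inequality give $\mathcal T_\sigma U\ge U-C\Delta^2\sigma^2$. Iterating,
$$f_\sigma(\mu^*)\ge J^*-C\Delta\sigma^2.\tag{12}$$

*Step 2: uniqueness.* Let $v_y(a)=\gamma V^*(y+\Delta Ba)$ and $H(y,u)=\mathbb E\,v_y(u+\sigma\xi)$. Then $H(y,u)=H(y+\Delta Bu,0)$ and
$$q^*(s,u)=\Delta\ell(s,u)+H(s+\Delta b(s),u).$$
Define
$$m(y)=\frac{\nabla_uH(y,0)}{\Delta\lambda},\qquad A(y)=\frac{\nabla_u^2H(y,0)}{\Delta\lambda}=\frac{\mathbb E[\nabla v_y(\sigma\xi)\,\xi^\top]}{\Delta\lambda\sigma}.$$
By Step 1 and the choice of $R$, the Lipschitz constant of $v_y$ is less than $\Delta\lambda R$. Hence $|m|<R$ and $\|A\|\le R/\sigma\le1/2$.

It follows that $q^*(s,\cdot)$ is strongly concave on $\mathcal A$. Its maximizer solves $u=m(s+\Delta b(s)+\Delta Bu)$, so it lies in $K$ and equals $\mu^*(s)$. As in Theorem 2, $V^*$ is a $(0,0)$-certificate. By Theorem 1, a stationary $\mu$ satisfies $V^\mu=V^*$ almost everywhere. Then $q^*(s,\mu(s))\ge V^\mu(s)=V^*(s)$, which forces $\mu(s)=\mu^*(s)$.

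*Step 3: the cost of removing the noise.* Let $s_t$ follow the deterministic policy $\mu^*$. The Bellman equation reads $V^*(s_t)=\Delta\ell(s_t,\mu^*(s_t))+H(s_{t+1},0)$. By telescoping,
$$f_\sigma(\mu^*)-J(\mu^*)=\sum_t\gamma^t\,\mathbb E\big[H(s_{t+1},0)-\gamma V^*(s_{t+1})\big].$$
Semiconvexity gives $v_y(a)-v_y(0)\le a^\top\nabla v_y(a)+C\Delta^2|a|^2$ for almost every $a$. Taking $a=\sigma\xi$ and averaging,
$$H(y,0)-\gamma V^*(y)\le\lambda\Delta\sigma^2\operatorname{tr}A(y)+C\Delta^2\sigma^2.$$
Thus
$$f_\sigma(\mu^*)-J(\mu^*)\le C\Delta\sigma^2+\lambda\Delta\sigma^2\sum_t\gamma^t\,\mathbb E\operatorname{tr}A(s_{t+1}).\tag{13}$$

*Step 4: an entropy bound.* We control the last sum by the growth of the differential entropy $\mathrm{Ent}(s_t)$. Chaintron & Daudin (2025) bound an integrated Laplacian in a similar way for diffusions.

Let $\Gamma(x)=x-\Delta Bm(x)$. Step 2 gives $\mu^*(s_t)=m(s_{t+1})$, and so
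$$\Gamma(s_{t+1})=s_t+\Delta b(s_t).\tag{14}$$
The map $m(y)=\mathbb E[\xi\,v_y(\sigma\xi)]/(\Delta\lambda\sigma)$ is Lipschitz. The equation $\Gamma(x)=y$ is equivalent to $x=y+\Delta Bu$ with $u=m(y+\Delta Bu)$. The last map is a $1/2$-contraction in $u$, because its Jacobian is $A(y+\Delta Bu)$. Its fixed point is thus unique and Lipschitz in $y$, and $\Gamma$ is a bi-Lipschitz bijection.

Wherever $m$ is differentiable, its Jacobian satisfies $m'\,\Delta B=A$. Sylvester's identity then gives $\det\Gamma'=\det(I-A)$. Since $A$ is symmetric with norm at most $1/2$, we have $-\log\det(I-A)\ge\operatorname{tr}A$. The map $s\mapsto s+\Delta b(s)$ is a diffeomorphism, with log-Jacobian bounded by $C\Delta$ in absolute value.

By induction, each $s_t$ has a density and a finite entropy, and the entropy increments are bounded. Changing variables on both sides of (14) yields
$$\mathbb E\operatorname{tr}A(s_{t+1})\le\mathrm{Ent}(s_{t+1})-\mathrm{Ent}(s_t)+C\Delta.$$
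The bounded initial density gives $\mathrm{Ent}(s_0)\ge-C$. Since $|s_t|\le|s_0|+C\Delta t$, comparison with a standard Gaussian gives
$$\mathrm{Ent}(s_t)\le C+\tfrac12\mathbb E|s_t|^2\le C(1+\Delta^2t^2).$$
Summing by parts,
$$\sum_t\gamma^t\,\mathbb E\operatorname{tr}A(s_{t+1})\le(1-\gamma)\sum_t\gamma^t\,\mathrm{Ent}(s_{t+1})-\mathrm{Ent}(s_0)+C\le C.$$
Together with (12) and (13), this proves the theorem. $\square$

**Proof of Property 5.2.** Measure actions in units of $R/4$, states in units of $\Delta R/4$, and rewards in units of $\Delta\lambda R^2/16$. The dynamics become $s'=s+u+\varsigma\xi$, with $u\in[-4,4]$ and $\varsigma=4\sigma/R$. The expected reward is $-u^2/2$. All constants in $O(\cdot)$ below are absolute.

Let $n(s)=\lfloor s+1/2\rfloor$. Define the target $j(s)=n(s)+1$ if $|s-n(s)|\le\varsigma$, and $j(s)=n(s)+2$ otherwise. Consider the restricted MDP in which the mean must satisfy $|s+u-j(s)|\le3\varsigma$. For $\varsigma\le1/40$, all these means lie in $[0.9,3]$.

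The optimal value $V$ of the restricted MDP is $1$-periodic, by uniqueness of the solution of its Bellman equation. With $Z(y)=\gamma\,\mathbb E\,V(y+\varsigma\xi)$, this equation is
$$V(s)=\max_{|y|\le3\varsigma}\Big[-\tfrac12(j(s)+y-s)^2+Z(y)\Big].\tag{15}$$
The first term varies by $O(\varsigma)$ over the allowed $y$. Hence, uniformly in $s\in\mathbb R$,
$$V(s)=\text{const}-\tfrac12(j(s)-s)^2+O(\varsigma)=\text{const}'+\tfrac32\,\mathbf 1\{|s|\le\varsigma\}+O(|s|+\varsigma).$$
For $|y|\le3\varsigma$, it follows that
$$Z(y)=\text{const}''+\tfrac{3\gamma}2\,\mathbb P(|y+\varsigma\xi|\le\varsigma)+O(\varsigma).$$
The probability exceeds $0.68$ at $y=0$ and is below $0.16$ for $|y|\ge2\varsigma$. If $\varsigma$ is below an absolute constant, every maximizer in (15) therefore satisfies $|y|<2\varsigma$.

Let $\mu$ be optimal in the restricted MDP. Every policy within uniform distance $\varsigma$ of $\mu$ is allowed in that MDP, and so has value at most $V^\mu$. Thus $\mu$ is a local maximum of the unrestricted problem. In the original units, since $1-\gamma\le\beta\Delta$,
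$$f_\sigma(\mu)\le-\frac{0.9^2}{2}\cdot\frac{\Delta\lambda R^2}{16(1-\gamma)}\le-\frac{\lambda R^2}{40\beta}.\qquad\square$$
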